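# THE MAXIMAL ORDER ATTAINABLE WITH THE DIVIDED DIFFERENCES OF THE NEWTON–POTRA METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton–Potra method reaches the order 1.839… with one new point per step and first-order divided differences at pairs of iterates. We ask whether a deterministic method that uses all such pairs can do better. We work in a real Hilbert space, near a regular solution where the differentiable part has a Lipschitz derivative and the divided difference is an arbitrary one with three bounded continuous derivatives. In infinite dimension the Newton–Potra order is maximal, even for polynomial operators of degree four with the integral divided difference. In finite dimension $d$ the maximal order on this class is larger: it is the positive root of $t=1+t^{-1}+t^{-2}+t^{-d-2}$. An explicit modification of the method attains it.

*2020 Mathematics Subject Classification:* 65J15, 65H10, 65Y20.

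*Key words and phrases:* nonlinear equation, divided difference, Newton–Potra method, maximal order of convergence.

## 1. Introduction

Let $E$ be a real Hilbert space of dimension $d$, $1\le d\le\infty$. We seek a solution $x^*$ of

$$H(x)\equiv F(x)+Q(x)=0, \tag{1.1}$$

where $F,Q:D\subseteq E\to E$ and $F$ is Fréchet differentiable. The operator $Q$ is accessible through its values and a first-order divided difference, that is, bounded linear operators $Q(x;y)$ with $Q(x;y)(x-y)=Q(x)-Q(y)$. For smooth $Q$, one choice is the *integral* divided difference $\int_0^1Q'(y+t(x-y))\,dt$.

Cătinaş [7] studied the iteration

$$x_{n+1}=x_n-A_n^{-1}H(x_n) \tag{1.2}$$

with $A_n=F'(x_n)+Q(x_n;x_{n-1})$. The Newton–Potra method [12], based on [11], takes

$$A_n=F'(x_n)+Q(x_n;x_{n-1})+Q(x_{n-2};x_n)-Q(x_{n-2};x_{n-1}). \tag{1.3}$$

For sufficiently regular divided differences this raises the order from $1.618\ldots$ to $\tau=1.839\ldots$, although no new point is used. The convergence conditions for the Potra and Newton–Potra methods were weakened in [3, 4], and by Argyros, Shakhno, Shunkin and Yarmola in [5], the paper that prompted this one.

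It is natural to ask whether further pairs of old iterates raise the order again. For scalar equations they do, since interpolation methods have orders $1.928\ldots$ and higher [13]. In several variables, however, first-order divided differences do not determine those of higher order. Kurchatov's method [9] has order 2, but needs the second new point $2x_n-x_{n-1}$. Order barriers are known for information consisting of values and derivatives at single points [6, 8], and for operator equations under conditions on the position of the iterates [14]. We know of no answer for the information used in (1.3).

Call a method *admissible* if, starting from $x_0,x_1,x_2$, it determines $x_{n+1}$ by an arbitrary deterministic rule from the whole operator $F$ and the data

$$x_i,\quad Q(x_i),\quad Q(x_i;x_j)\qquad(0\le i,j\le n,\ i\ne j).$$

Where its formula is undefined, we put $x_{n+1}=x_n$. We propose the admissible method (1.2) with

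$$A_n=F'(x_n)+Q(x_n;x_{n-1})+\sum_{j=0}^{n-2}\mu_j\big[Q(x_j;x_n)-Q(x_j;x_{n-1})\big], \tag{1.4}$$

where the real weights $\mu_j$ minimize

$$J_n(\mu)=\Big\|\sum_{j=0}^{n-2}\mu_j(x_j-x_n)\Big\|^2+\sum_{j=0}^{n-2}\mu_j^2\|x_j-x_n\|^4\quad\text{subject to}\quad\sum_{j=0}^{n-2}\mu_j=1.$$

The weights resemble those of Anderson mixing [2]. Putting all the weight on $j=n-2$ gives (1.3).

Let $\rho_d$ be the positive root of

$$t=1+t^{-1}+t^{-2}+t^{-d-2}.$$

For $d=\infty$ the last term is omitted, so $\rho_\infty=\tau$. We prove that, under the smoothness conditions (C) below, the maximal order of admissible methods is exactly $\rho_d$. Section 2 shows that (1.4) attains this order, and Section 3 shows that it cannot be exceeded. Nothing is assumed about the relative position of the iterates.

## 2. Local convergence

Write $U(x,r)$ for the open ball and $e_n=\|x_n-x^*\|$. The letters $C,c$ denote positive constants, independent of $n$, which may change from line to line. For $M\ge1$ we use the following conditions.

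**(C)** $H(x^*)=0$ and $U=U(x^*,1/M)\subseteq D$. The derivative $F'$ is $M$-Lipschitz on $U$. The map $Q(\cdot\,;\cdot)$ is $C^3$ on $U\times U$, with derivatives of orders $1,2,3$ bounded by $M$. Finally, $\|H'(x^*)^{-1}\|\le M$.

Here $Q'(x)=Q(x;x)$ on $U$, while outside $U$ the operator $Q$ may be nondifferentiable.

A method has *order at least* $q$ if for every $M$ there is $r_0>0$ with the following property: whenever (C) holds and $x_0,x_1,x_2\in U(x^*,r_0)$, we have $e_n\le C\exp(-cq^n)$ for some $C,c>0$.

**THEOREM 2.1.** *Under conditions* (C), *the methods* (1.3) *and* (1.4) *are well defined for starting points in a ball $U(x^*,r_0)$, where $r_0$ depends only on $M$. Method* (1.3) *has order at least $\tau$, and method* (1.4) *has order at least $\rho_d$.*

The assertion about (1.3) is known [11, 12]; the proof gives it along the way.

*Proof.* Let $x_0,\dots,x_n\in U(x^*,r_0)$ with $r_0\le1/(2M)$, and put $G(z)=Q(z;x_n)-Q(z;x_{n-1})$. Since $H'(x_n)=F'(x_n)+Q(x_n;x_{n-1})+G(x_n)$, we have

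$$A_n-H'(x_n)=\sum_j\mu_j\big(G(x_j)-G(x_n)\big).$$

Both $G'$ and $G''$ are bounded by $M\|x_n-x_{n-1}\|$. Taylor's formula and the Cauchy–Schwarz inequality give

$$\|A_n-H'(x_n)\|\le M\|x_n-x_{n-1}\|\sqrt{nJ_n(\mu)}. \tag{2.1}$$

For the weights of (1.3), and hence for the minimizing weights, $\sqrt{J_n(\mu)}\le2\|x_n-x_{n-2}\|$.

Suppose that $e_{k+1}\le e_k/4$ for $2\le k<n$. Then the right side of (2.1) is at most $Cr_0^2$, with $C$ depending only on $M$. For small $r_0$ the Banach lemma gives $\|A_n^{-1}\|\le2M$, and

$$e_{n+1}\le Ce_n\big(e_n+\|A_n-H'(x_n)\|\big)\le e_n/4. \tag{2.2}$$

Thus both methods are well defined and converge. We may assume that $e_n>0$ for all $n\ge2$. From (2.1) and (2.2) we get $e_n\le C\sqrt n\,e_{n-1}e_{n-2}$ for $n\ge5$. Substituting this into (2.2) gives

$$e_{n+1}\le Cn\,e_ne_{n-1}e_{n-2}. \tag{2.3}$$

Put $\pi_n=e_2e_3\cdots e_n$. We claim that, for large $n$,

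$$\pi_{n+1}\le C^nn!\,\pi_n\pi_{n-1}\pi_{n-2}\pi_{n-d-2}. \tag{2.4}$$

For method (1.3), or if $d=\infty$, the last factor is to be omitted, and the claim follows from (2.3).

Consider (1.4) with $E=\mathbb R^d$, and translate so that $x^*=0$. Define $s_m>0$ by

$$s_m^2=\min\Big\{\Big\|\sum_{j=2}^m\mu_jx_j\Big\|^2+\sum_{j=2}^m\mu_j^2e_j^4:\ \sum_{j=2}^m\mu_j=1\Big\}.$$

Then $s_m\ge e_me_{m-1}/8$ for $m\ge3$. Otherwise the minimizer would satisfy $|\mu_j|\le e_me_{m-1}/(8e_j^2)$, so that $\sum_{j<m}|\mu_j|e_j\le e_m/6$ and $\mu_m\ge5/6$. This would give $s_m\ge2e_m/3$, a contradiction.

By (2.3) it follows that $e_{m+1}=o(s_m)$ and $e_n\le Cn\,e_{n-1}s_{n-2}$. Moreover, $\sqrt{\min J_n}\le4s_{n-2}+e_n$. Hence (2.1) and (2.2) give, for large $n$,

$$e_{n+1}\le Cn\,e_ne_{n-1}s_{n-2}. \tag{2.5}$$

We estimate the product of the $s_m$ by a determinant, as in the elliptical potential argument (see [1]). Let $u_1,\dots,u_d$ be an orthonormal basis. Let $W_m$ be the matrix with $d+1$ rows whose columns are $(0,u_i)$, $1\le i\le d$, and $e_j^{-2}(1,x_j)$, $2\le j\le m$. With $B_m=W_mW_m^T$ we have

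$$(y^TB_m^{-1}y)^{1/2}=\min\{\|v\|:W_mv=y\}.$$

This norm equals $s_m$ at $y=(1,0)$ and is at most $e_{m+1}$ at $y=(0,x_{m+1})$. So it is at least $s_m/2$ at $y=(1,x_{m+1})$ for all large $m$, say $m\ge N$. For this $y$,

$$\frac{\det B_{m+1}}{\det B_m}=1+\frac{y^TB_m^{-1}y}{e_{m+1}^4}\ge\frac{s_m^2}{4e_{m+1}^4}. \tag{2.6}$$

A nonzero maximal minor of $W_m$ contains columns of the second kind, with indices $j_0>\dots>j_k$, where $0\le k\le d$. Take out the factors $e_j^{-2}$ and subtract $(1,x_{j_0})$ from the other such columns. Hadamard's inequality then bounds the minor by $2^de_{j_0}^{-2}(e_{j_1}\cdots e_{j_k})^{-1}$. By the Cauchy–Binet formula,

$$\sqrt{\det B_m}\le Cm^{d+1}e_m^{-2}(e_{m-1}\cdots e_{m-d})^{-1}.$$

Multiplying (2.6) over $N\le m\le n-2$, we obtain

$$s_N\cdots s_{n-2}\le C^n\pi_{n-1}^2\sqrt{\det B_{n-1}}\le C^n\pi_{n-2}\pi_{n-d-2}.$$

Multiplication of the inequalities (2.5) now gives (2.4).

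Finally, $S_n=-\log\pi_n$ satisfies, for large $n$, both $S_n\ge cn^2$ and

$$S_{n+1}\ge S_n+S_{n-1}+S_{n-2}+S_{n-d-2}-C_1n\log n.$$

Therefore $T_n=S_n-C_1n\log n$ is eventually positive and satisfies the same inequality without the logarithmic term. By induction $T_n\ge c\rho_d^n$, whence

$$-\log e_{n+1}\ge T_{n+1}-T_n\ge T_{n-1}\ge c\rho_d^{n-1}.$$

When the last factor in (2.4) is omitted, the same argument gives the order $\tau$. ∎

## 3. Maximal order

In this section $D=E$ and $F(x)=x$. We call the iterates *nodes*. Following Brent, Winograd and Wolfe [6], we build $Q$ from corrections that preserve all data already used. The difficulty is that a correction must preserve an operator for every *pair* of nodes.

We use the following fact repeatedly. If $t_1,t_2$ are two of the zeros of a polynomial $\varphi$, counted with multiplicity, then

$$\int_0^1\varphi'(t_2+\theta(t_1-t_2))\,d\theta=0. \tag{3.1}$$

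**THEOREM 3.1.** *Let $d=\infty$. Fix an admissible method, starting points, and $\varepsilon>0$. There is a continuous polynomial $Q:E\to E$ of degree at most four, with homogeneous parts of norm at most $\varepsilon$, such that* (1.1) *has a unique solution $x^*$ and $\|x^*\|\le\varepsilon$. Moreover, when the integral divided difference is used, there is $L$ with*

$$\|x_n-x^*\|\ge\exp(-L\tau^n)\qquad(n\ge0).$$

The corrections come from the next lemma.

**LEMMA 3.2.** *Let $0<\beta\le\gamma\le1/2$, $0<\alpha\le\beta\gamma$ and $a,b,b'\in\mathbb R$. There is a polynomial $p(r,s,t)$ of degree at most four, with coefficients bounded by an absolute constant, such that:*

- *$p(\alpha,\beta,\gamma)=\alpha\beta\gamma$;*
- *$p$ and $\nabla p$ vanish at the origin;*
- *$\nabla p$ has mean zero on each side of the possibly degenerate triangle with vertices $0$, $(0,a,b)$, $(0,0,b')$.*

*Proof.* It suffices to find $p\ne0$ with the last two properties such that $|p(\alpha,\beta,\gamma)|$ is at least $c\alpha\beta\gamma$ times the largest modulus of its coefficients. In the $(s,t)$-plane put $Z=(\beta,\gamma)$, $X=(a,b)$, $Y=(0,b')$ and

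$$\xi=\min\{1,\|X-Z\|\},\qquad\xi'=\min\{1,\|Y-Z\|\}\ge\beta.$$

Let $\kappa>0$ be a small absolute constant.

Suppose first that $\xi\xi'\ge\kappa\beta^2$. Choose a linear form $l(s,t)$ of norm one with $|l(v)|\ge\|v\|/3$ for $v=Z,X-Z,Y-Z$. This is possible because each condition excludes less than a quarter of all directions. Take

$$p=l^2\,(l-l(X))\,(l-l(Y)).$$

The means vanish by (3.1). The coefficients are at most $C(1+\|X\|)(1+\|Y\|)$, and the ratio of $|p(Z)|$ to this bound is at least $c\gamma^2\xi\xi'\ge c\kappa\alpha\beta\gamma$.

Now let $\xi\xi'<\kappa\beta^2$, so that $\|X-Z\|=\xi<\kappa\beta$. We take $p=rg(s,t)$, where $g(0)=0$ and $g$ has mean zero on the three sides.

If $|b'|\ge2$, let $g$ be the derivative of $t^2(t-b)(t-b')$. Its means vanish by (3.1), its coefficients are at most $C|b'|$, and $g(Z)=\gamma^2(\gamma-b')(1+O(\kappa))$. This suffices because $\gamma\ge\beta$.

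If $|b'|<2$, let

$$g=3at^2-6bst+2b^2s+2b'(bs-at).$$

We have $g(\theta Y)=ab'^2(3\theta^2-2\theta)$ and $g(\theta X)=-ab^2(3\theta^2-2\theta)$, both of mean zero on $[0,1]$. The mean on the side $XY$ is

$$a\big[(b^2+bb'+b'^2)-(2b^2+bb')+b^2+bb'-b'(b+b')\big]=0.$$

The coefficients of $g$ are at most $C\gamma$. Since $|b'|\le\gamma+3\xi'$ and $|b\beta-a\gamma|\le2\gamma\xi$, the last term of $g$ has modulus at most $16\kappa\beta\gamma^2$ at $Z$. Hence $g(Z)=-\beta\gamma^2(1+O(\kappa))$, as required. ∎

*Proof of Theorem 3.1.* We choose orthogonal directions adaptively, as in [10]. For small $\eta>0$ put

$$\delta_0=\delta_1=\eta,\qquad\delta_2=\eta^2,\qquad\delta_{n+1}=\eta2^{-n}\delta_n\delta_{n-1}\delta_{n-2}.$$

Taking logarithms and using $\sum n\tau^{-n}<\infty$, we get $\delta_n\ge\exp(-L\tau^n)$ for some $L$. Choose orthonormal $w_0,w_1,w_2$ orthogonal to the starting points, and let $Q_2=-\delta_0w_0-\delta_1w_1-\delta_2w_2$.

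Suppose that we have $Q_n$, the nodes $x_0,\dots,x_n$ produced for it, and orthonormal $w_0,\dots,w_n$ with $w_i\perp x_0,\dots,x_i$. The map

$$P_nx=(\langle x,w_n\rangle,\langle x,w_{n-1}\rangle,\langle x,w_{n-2}\rangle)$$

sends $x_n$ to a point $(0,a,b)$, sends $x_{n-1}$ to a point $(0,0,b')$, and sends all earlier nodes to $0$. Let $p_n$ be given by Lemma 3.2 with $(\alpha,\beta,\gamma)=(\delta_n,\delta_{n-1},\delta_{n-2})$.

Let $x_{n+1}$ be the next node produced for $Q_n$. Choose a unit vector $w_{n+1}$ orthogonal to $x_0,\dots,x_{n+1},w_0,\dots,w_n$, and put

$$Q_{n+1}(x)=Q_n(x)-\eta2^{-n}p_n(P_nx)\,w_{n+1}.$$

The correction vanishes at $x_0,\dots,x_n$, and its integral divided difference vanishes at all pairs of these nodes with distinct indices. Thus $x_0,\dots,x_{n+1}$ are also produced for $Q_{n+1}$.

The limit $Q$ is a polynomial whose homogeneous parts have norm at most $C\eta$, and the method produces the sequence $\{x_n\}$ for it. A solution of (1.1) lies in the closed span of the $w_n$, and its coordinates are determined successively. This gives the unique solution $x^*=\sum\delta_nw_n$. Finally, $\|x^*-x_n\|\ge\langle x^*-x_n,w_n\rangle=\delta_n$. ∎

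From now on $d<\infty$, and constants may depend on $d$. Each function is taken together with a specified divided difference. For a real function $p$ this is a vector $p(x;y)$ with $\langle p(x;y),x-y\rangle=p(x)-p(y)$. For real or $E$-valued $p$, put

$$\|p\|_*=\max\Big\{\sup\|p\|,\ \max_{0\le i\le3}\sup\|\partial^ip(\cdot\,;\cdot)\|\Big\},$$

where $\partial^i$ is the $i$th derivative on $E\times E$. In particular, $p$ is $\|p\|_*$-Lipschitz.

**THEOREM 3.3.** *Let $d<\infty$. Fix an admissible method, starting points, and $0<\varepsilon\le1/2$. There is an operator $Q$ with a $C^3$ divided difference and $\|Q\|_*\le\varepsilon$ such that the unique solution $x^*$ of* (1.1) *has the following property. For every $q>\rho_d$ there is $L$ with*

$$\|x_n-x^*\|\ge\exp(-Lq^n)\qquad(n\ge0).$$

Call $p$ *invisible* at a list of nodes if $p(x_i)=0$ for each of them and $p(x_i;x_j)=0$ whenever $i\ne j$. Let $R_n(z)$ be the supremum of $|p(z)|$ over real $p$ that have a smooth divided difference, satisfy $\|p\|_*\le1$, and are invisible at $x_0,\dots,x_n$. Put $R_{-1}=1$. Then $R_n$ is $1$-Lipschitz and $R_{n+1}\le R_n$.

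We need three lemmas. The first keeps the solution away from prescribed sets; a scalar device of this kind is used in [8].

**LEMMA 3.4.** *Let a rule assign to each list $x_0,\dots,x_n$ a union $\Gamma_n$ of at most $160$ proper affine subspaces of $E$. In the setting of Theorem 3.3 there are $\eta>0$ and $Q$, with a $C^3$ divided difference and $\|Q\|_*\le\varepsilon$, such that*

$$\operatorname{dist}(x^*,\Gamma_n)\ge\eta^{n+2}R_{n-1}(x^*)\qquad(n\ge0). \tag{3.2}$$

*Proof.* By comparison of volumes, there is $\kappa=\kappa(d)\in(0,1)$ such that every ball of radius $r$ contains a point at distance at least $\kappa r$ from any given union of this kind. Take $\eta=\min\{\kappa/8,\varepsilon/16\}$ and $Q_0=0$.

Given $Q_n$ with $\|Q_n\|_*\le\varepsilon$, let $x_0,\dots,x_n$ be its nodes, let $z_n$ be the zero of $H_n=F+Q_n$, and put $r_n=R_{n-1}(z_n)$. If $r_n=0$, put $Q_{n+1}=Q_n$. Otherwise choose $p$ invisible at $x_0,\dots,x_{n-1}$ with $\|p\|_*\le1$ and $|p(z_n)|\ge r_n/2$. Choose also $z_{n+1}$ with

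$$\|z_{n+1}-z_n\|\le\eta^{n+1}r_n,\qquad\operatorname{dist}(z_{n+1},\Gamma_n)\ge\kappa\eta^{n+1}r_n,$$

and put

$$Q_{n+1}(x)=Q_n(x)-\frac{p(x)}{p(z_{n+1})}H_n(z_{n+1}).$$

Then $H_{n+1}(z_{n+1})=0$, and the nodes $x_0,\dots,x_n$ are unchanged. Since $|p(z_{n+1})|\ge r_n/4$ and $H_n$ is $2$-Lipschitz, $\|Q_{n+1}-Q_n\|_*\le8\eta^{n+1}$. These bounds sum to at most $\varepsilon$. So the construction continues, and its limit $Q$ has the nodes $\{x_n\}$ and the solution $x^*=\lim z_n$.

As $r_{n+1}\le R_{n-1}(z_{n+1})\le2r_n$, we get $\|x^*-z_{n+1}\|\le4\eta^{n+2}r_n$ and $R_{n-1}(x^*)\le2r_n$. Hence $\operatorname{dist}(x^*,\Gamma_n)\ge\kappa\eta^{n+1}r_n/2$, which gives (3.2). ∎

The second lemma allows us to disregard distant nodes. Fix a smooth function $\chi$ equal to $1$ on $U(0,1/4)$ and to $0$ outside $U(0,1/3)$.

**LEMMA 3.5.** (i) *Let $0<h\le1$. Let $p$ have a smooth divided difference and be invisible at those of $x_0,\dots,x_n$ that lie in $U(z,h)$. Suppose that, for arguments in this ball,*

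$$|p|\le Kh^4,\qquad\|\partial^ip(\cdot\,;\cdot)\|\le Kh^{3-i}\quad(0\le i\le3). \tag{3.3}$$

*Then $R_n(z)\ge c|p(z)|/K$.*

(ii) *Let $0<\beta_0,\beta_1,\beta_2\le\beta_3\le1$. Suppose that $\|x_{n-i}-z\|\ge\beta_i$ for $i=0,1,2$, and $\|x_j-z\|\ge\beta_3$ for $j\le n-3$, negative indices being ignored. Then*

$$R_n(z)\ge c\,\beta_0\beta_1\beta_2\beta_3. \tag{3.4}$$

*Proof.* (i) First let $z=0$ and $h=K=1$. Since $\nabla p(x)=p(x;x)$, the derivatives of $p$ up to order four are bounded by $C$ on the unit ball. Give $\chi$ the integral divided difference, and give $\tilde p=\chi p$ the divided difference

$$\chi(x-y)\big[\chi(x)p(x;y)+p(y)\chi(x;y)\big]+\big(1-\chi(x-y)\big)\big(\tilde p(x)-\tilde p(y)\big)\frac{x-y}{\|x-y\|^2}.$$

The first term vanishes unless $\|x\|,\|y\|\le2/3$. Hence $\tilde p$ is invisible at all the nodes, $\|\tilde p\|_*\le C$ and $\tilde p(0)=p(0)$. In general, apply this construction to $K^{-1}h^{-4}p(z+hx)$ and use the function $h^4\tilde p((x-z)/h)$.

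(ii) Put $h=\beta_3$. The ball $U(z,h)$ contains $m\le3$ nodes, counted with multiplicity. Choose a unit vector $u$ with $|\langle u,z-x_i\rangle|\ge c\|z-x_i\|$ for each of them. Let $p(x)=h^{4-m}\prod\langle u,x-x_i\rangle$, the product being over these nodes, with the integral divided difference. By (3.1), part (i) applies with $K=C$ and gives (3.4). ∎

For $d\ge2$ the last factor in (3.4) can be enlarged. This is the step that determines $\rho_d$. Put $k=\min\{d,3\}$.

**LEMMA 3.6.** *Let $d\ge2$, $n\ge d+2$ and $0<h_0\le\dots\le h_{d+2}\le1$, with $h_0\le h_1h_2$ and $h_2\le h_4^3$. Let $P$ be an orthogonal projection of rank $k$ that sends $x_{n-k-1},\dots,x_{n-d-1}$ to one point. Put $b=Pz$ and $a_i=Px_{n-i}$ for $0\le i\le k+1$. Suppose that*

(a) *$\operatorname{dist}(b,\operatorname{aff}\{a_i:i\in I\})\ge h_{\min I}$ whenever $I\subseteq\{0,\dots,k+1\}$ and $1\le|I|\le k$;*

(b) *$\|x_{n-i}-z\|\le h_{i+1}/2$ for $0\le i\le k$;*

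(c) *$\|x_j-z\|\ge h_{d+2}$ for $j\le n-d-2$.*

*Then $R_n(z)\ge c\,h_0h_1h_2h_{d+2}$.*

*Proof.* Put $h=h_{d+2}$. Functions on $PE$ are extended to $E$ by composition with $P$.

*Step 1: barycentric coordinates.* By (a), for $1\le i\le k$ there is an affine function $\psi_i$ that vanishes at $a_{i+1},\dots,a_{k+1}$ and satisfies $\psi_i(b)=1$ and $\|\nabla\psi_i\|\le1/h_{i+1}$. Put $\psi_{k+1}=1$. By (b), the matrix $(\psi_i(a_j))_{i,j=1}^{k+1}$ is triangular, with entries in $[1/2,3/2]$ for $j\le i$.

Thus $a_1,\dots,a_{k+1}$ are affinely independent. Their barycentric coordinates $\lambda_j$ satisfy $\psi_i=\sum_j\psi_i(a_j)\lambda_j$, so $\|\nabla\lambda_j\|\le C/h_2$. We also have

$$\sum_j\langle\nabla\lambda_j,v\rangle(a_j-y)=v\qquad(v,y\in PE). \tag{3.5}$$

It follows that

$$(h+\|a_j-b\|)\,\|\nabla\lambda_j\|\le Ch/h_2\qquad(1\le j\le k+1). \tag{3.6}$$

Indeed, for $j\le k$ this follows from (b). For $j=k+1$, isolate the last term of (3.5) with $y=b$.

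Put $\zeta_j=\lambda_j(b)$, $\nu_j=\lambda_j(a_0)$ and $\sigma=\|a_0-b\|\in[h_0,h_1/2]$. By (a), $|\zeta_j|\ge h_1\|\nabla\lambda_j\|$. Therefore

$$|\nu_j/\zeta_j-1|\le\sigma/h_1,\qquad|\nu_j|\ge h_1\|\nabla\lambda_j\|/2. \tag{3.7}$$

*Step 2: a cubic correction.* If $f$ is affine, a divided difference of $f\varphi^2$ is

$$\varphi(x)\varphi(y)\nabla f+\big(f(x)\varphi(x)+f(y)\varphi(y)\big)\varphi(x;y). \tag{3.8}$$

For a unit vector $u\in PE$, to be chosen in Step 3, put

$$f_j(x)=\langle u,x-a_j\rangle,\qquad p=\sum_{j=1}^{k+1}\frac{f_j\lambda_j^2}{\nu_j}.$$

Define $p(x;y)$ by (3.8), with $\lambda_j(x;y)=\nabla\lambda_j$.

Each $f_j\lambda_j$ vanishes at all the vertices. Hence $p(a_i)=0$ and $p(a_i;a_l)=0$ for distinct $i,l\ge1$. Further, $p(a_0)=\sum_j\nu_j\langle u,a_0-a_j\rangle=0$. For $i\ge1$, the adjoint of (3.5) gives

$$p(a_0;a_i)=p(a_i;a_0)=u+\sum_j\langle u,a_0-a_j\rangle\nabla\lambda_j=0.$$

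Finally, $p(a_{k+1};a_{k+1})=u/\nu_{k+1}$.

On $U(z,h)$ we have $|f_j|\le h+\|a_j-b\|$. We also have $|\lambda_j|\le2h\|\nabla\lambda_j\|$ there, because $\lambda_j$ vanishes at $a_1$ or $a_2$. By (3.6)–(3.8), $p$ satisfies (3.3) with

$$K=C/(h_1h_2h). \tag{3.9}$$

*Step 3: the value at $z$.* We have $p(z)=\langle u,V\rangle$, where $V=\sum_j(b-a_j)\zeta_j^2/\nu_j$. With $S=\sum_j\zeta_j^2/\nu_j$,

$$\frac{\nu_i}{\zeta_i}\langle\nabla\lambda_i,V\rangle=\nu_iS-\zeta_i.$$

Multiply by $a_i-a_0$, sum over $i$, and use (3.5). This gives

$$a_0-b=V+\sum_i\Big(\frac{\nu_i}{\zeta_i}-1\Big)\langle\nabla\lambda_i,V\rangle(a_i-a_0).$$

By (3.6) and (3.7), $\sigma\le\|V\|\big(1+C\sigma/(h_1h_2)\big)$. Since $\sigma\ge h_0$ and $h_1h_2\ge h_0$, we get $\|V\|\ge ch_0$. Take $u=V/\|V\|$, so that $p(z)\ge ch_0$.

*Step 4: nodes with a common image.* Put $\ell=\|a_{k+1}-b\|$. If $d\le3$, the list $x_{n-k-1},\dots,x_{n-d-1}$ has only one member. If $\ell\ge h$, none of its members lies in $U(z,h)$. In either case, (c) and Step 2 show that $p$ is invisible at the nodes in this ball, and Lemma 3.5(i) finishes the proof.

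Otherwise $k=3$ and $h_4\le\ell<h$. Let $\varphi(x)=1-\chi((x-z)/(2\ell))$, with the integral divided difference. Replace $p$ by $p-f_4\varphi^2/\nu_4$, again using (3.8).

By (b), $\varphi$ vanishes at $z$ and at $x_n,\dots,x_{n-3}$. At $x_{n-4},\dots,x_{n-d-1}$ we have $\varphi=1$ and $f_4=0$. So the new term cancels $u/\nu_4$ on pairs of the latter nodes. It changes neither $p(z)$ nor any other data at $x_n,\dots,x_{n-d-1}$.

It remains to bound this term. From $1=\lambda_4(a_4)-\lambda_4(a_3)\le2\ell\|\nabla\lambda_4\|$ and (3.7) we get $|\nu_4|\ge h_1/(4\ell)$. On $U(z,h)$ the function $f_4\varphi^2$ is bounded by $Ch$, and the $i$th derivative of its divided difference by $Ch\ell^{-1-i}$. Thus the new term satisfies (3.3) with the constant

$$\frac{Ch}{\ell^4|\nu_4|}\le\frac{C}{h_1h_4^3}\le\frac{C}{h_1h_2}.$$

Hence (3.9) remains valid, and Lemma 3.5(i) applies. ∎

*Proof of Theorem 3.3.* For each $l$ choose an orthogonal projection $P_l$ of rank $k$ that sends $x_l,\dots,x_{l-d+k}$ to one point. The choice is made by a fixed rule depending only on $x_0,\dots,x_l$, and negative indices are ignored. Let $\Gamma_m$ be the union of the proper affine subspaces

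$$P_l^{-1}\big(\operatorname{aff}\{P_lx_j:j\in I\}\big),\qquad m-4\le l\le m,\quad I\subseteq\{m-4,\dots,m\},\quad1\le|I|\le k.$$

Take $Q$ from Lemma 3.4 and put $g_m=\operatorname{dist}(x^*,\Gamma_m)$. Since $x_m\in\Gamma_m$, we have $e_m\ge g_m$. By (3.2), (3.4) and induction, every $g_m$ is positive.

Fix $q>\rho_d$, so that $q>1.839$, and put $\delta_m=\exp(-Lq^m)$. We prove that $g_m\ge\delta_m$ for all $m$ if $L$ is large. For large $L$ this holds for $m\le d+6$. Suppose that it holds for $m\le n$, where $n\ge d+6$. The constants below do not depend on $L$.

Put $h_i=\delta_{n-i}$, $z=x^*$ and $P=P_{n-k-1}$. The inequalities $q^2>q+1$ and $q^2>3$ give $h_0\le h_1h_2$ and $h_2\le h_4^3$. Conditions (a) and (c) of Lemma 3.6 hold by the induction hypothesis.

If $d=1$, apply (3.4). If $d\ge2$ and (b) holds, apply Lemma 3.6. In both cases (3.2) gives

$$g_{n+1}\ge c^nh_0h_1h_2h_{d+2}=c^n\delta_{n+1}^{\vartheta},\qquad\vartheta=q^{-1}+q^{-2}+q^{-3}+q^{-d-3}<1.$$

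If (b) fails, then $e_m>\delta_{m-1}/2$ for some $m\in\{n-3,\dots,n\}$. With $\delta=\delta_{m-1}$ we have

$$e_j\ge\delta^{0.3}\ \ (j\le m-3),\qquad e_{m-2}\ge\delta^{0.6},\qquad e_{m-1},e_m\ge\delta/2.$$

Apply (3.4) and (3.2) four times in succession. Each new exponent is the sum of the preceding four, so

$$g_{m+i}\ge c^n\delta^{\alpha_i},\qquad(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=(2.9,\ 5.5,\ 10.4,\ 19.8).$$

Now $\alpha_i\le0.95\cdot1.839^{i+1}$ and $\delta_{m+i}=\delta^{q^{i+1}}$. Taking $i=n+1-m$ gives $g_{n+1}\ge c^n\delta_{n+1}^{0.95}$.

In every case $g_{n+1}\ge c^n\delta_{n+1}^{\vartheta'}$, where $\vartheta'=\max\{\vartheta,0.95\}<1$. For large $L$ we have $\delta_{n+1}^{1-\vartheta'}\le c^n$ for all $n$ at once, which closes the induction. ∎

**COROLLARY 3.7.** *For $1\le d\le\infty$, the maximal order of admissible methods under conditions* (C) *is $\rho_d$.*

*Proof.* Theorem 2.1 shows that this order is attained. For small $\varepsilon$, the problems of Theorems 3.1 and 3.3 satisfy (C) with $M=2$, and $\|x^*\|\le\varepsilon$. Given a method and $r_0>0$, choose the starting points in $U(0,r_0/2)$ and take $\varepsilon<r_0/2$. Those theorems then exclude every order greater than $\rho_d$. ∎

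**REMARK 3.8.** For $d=1$, the number $\rho_1$ is the order of the known four-point interpolation method [13]. Compared with [3, 4, 11, 12], the new conclusions are the following:

- for $2\le d<\infty$, the order $\tau$ can be exceeded without additional points, at the price of one more derivative of the divided difference;
- the resulting order $\rho_d$ is the best possible under (C);
- for $d=\infty$, neither unlimited memory nor analyticity gives an order above $\tau$.

Two restrictions should be kept in mind. We count new points rather than arithmetic work, and (1.4) forms about $n$ new divided differences at step $n$. Also, the divided difference in Theorem 3.3 is constructed as part of the problem. For smoother problems in finite dimension, or for one prescribed formula such as the integral one, we do not claim that $\rho_d$ is maximal.

## 4. Numerical example

The orders $\rho_1,\rho_2,\rho_3,\rho_4$ are approximately $1.928$, $1.889$, $1.867$, $1.855$, and $\rho_d$ decreases to $\tau$.

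The effect of the weights can be followed by hand for $E=\mathbb R$, $F(x)=x$ and $Q(x)=x^3+\max\{0,x-1\}$, where $x^*=0$. While the iterates stay below $1$, both methods take the form

$$x_{n+1}=x_n\frac{2x_n^2+\Delta_n}{1+3x_n^2+\Delta_n},\qquad\Delta_n=(x_n-x_{n-1})\sum_j\mu_j(x_j-x_n).$$

For $x_0=0.4$, $x_1=0.2$, $x_2=0.1$ we obtain the following rounded iterates.

| $n$ | Method (1.3) | Method (1.4) |
|---|---|---|
| 3 | $-1.00\cdot10^{-3}$ | $-1.00\cdot10^{-3}$ |
| 4 | $2.07\cdot10^{-5}$ | $8.83\cdot10^{-6}$ |
| 5 | $2.11\cdot10^{-9}$ | $9.30\cdot10^{-11}$ |
| 6 | $4.38\cdot10^{-17}$ | $6.10\cdot10^{-21}$ |

## 5. Conclusions

Under conditions (C), we have found the highest order that a deterministic method can obtain from one new point per step and the first-order divided differences between its iterates. In an infinite-dimensional Hilbert space the three divided differences of the Newton–Potra method already give this order. In finite dimension $d$ the older iterates raise it to exactly $\rho_d$, and the weighted method (1.4) attains that value.
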